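# Message Size Bounds for Graphical Games on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many bits must cross an edge of a tree game before its players can reach an $\epsilon$-Nash equilibrium. If the two players on the edge have a fixed number $m$ of actions and the rest of the tree is unrestricted, the answer is $\Theta(\epsilon^{-(2m-2)})$ for two-pass algorithms and, when $m\ge3$, $\Theta(\epsilon^{-(2m-3)})$ for arbitrary ones. For $m=2$, interaction lowers the cost to $O(\log^2(1/\epsilon))$, while two passes need nearly $\epsilon^{-2}$ bits even on two-action trees of degree four.

## 1 INTRODUCTION

Kearns, Littman and Singh (2001) showed that the players of a game on a tree can find an approximate equilibrium by passing messages. Their algorithm, **TreeNash**, makes two passes. In the first, each player sends toward the root a table with one bit for every pair of discretized strategies of sender and receiver. In the second, choices travel back to the leaves. With $m$ actions and grid spacing proportional to $\epsilon$, a table has about $\epsilon^{-(2m-2)}$ entries.

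These tables describe every equilibrium, although the players need only one. Moreover, the receiver's strategy typically leaves the sender finitely many options, so the set being described has only half the dimension of the table. One might therefore expect much shorter messages to suffice, particularly if the players may randomize or hold a longer conversation.

We settle how much can be saved on a single edge. For fixed $m$, the worst-case number of bits that must cross an edge between two $m$-action players is as follows.

| | Two passes | Any number of passes |
|---|---|---|
| $m=2$ | $\Theta(\epsilon^{-2})$ | $O(\log^2(1/\epsilon))$ |
| $m\ge3$ | $\Theta(\epsilon^{-(2m-2)})$ | $\Theta(\epsilon^{-(2m-3)})$ |

Thus no two-pass algorithm beats sending the table. Interaction gives an exponential saving for two actions, and exactly one factor of $1/\epsilon$ for three or more. The upper bounds are deterministic. The lower bounds are unconditional and hold for randomized algorithms with unlimited computing power.

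The trees behind these lower bounds have two vertices of very large degree. For $m\ge4$, every player off the edge is a two-action leaf, so the bounds are tight within the class of tree games with at most $m$ actions per player. For $m\le3$ we also use two auxiliary players with four actions.

A separate construction treats the original setting of **TreeNash**, in which everyone has two actions. On such trees of degree at most four, two-pass algorithms need $\Omega(\epsilon^{-2}/\log^6(1/\epsilon))$ bits.

## 2 RELATED WORK

Ortiz (2014) and Ortiz and Irfan (2017) improved the way the tree algorithm depends on the degree, but their messages are still indexed by pairs of discretized strategies. For *exact* equilibria, Elkind, Goldberg and Goldberg (2006) proved an exponential lower bound for a class of two-pass algorithms. Deligkas, Fearnley and Savani (2020) proved PPAD-hardness on trees with twenty actions. We know of no earlier polynomial lower bound in $1/\epsilon$ on message size in tree games.

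Hart and Mansour (2010), Babichenko and Rubinstein (2017), and Göös and Rubinstein (2018) prove communication lower bounds for equilibria as the number of players or actions grows. Roughgarden and Weinstein (2016) and Ganor, Karthik and Pálvölgyi (2021) study fixed points of Lipschitz maps divided between two parties, with lower bounds exponential in the dimension. Here the dimension is fixed and we seek the exact exponent of $1/\epsilon$. Composing maps with bounded Lipschitz constants cannot give that exponent, since such a map on an $m$-action strategy space can be described to accuracy $\epsilon$ in about $\epsilon^{-(m-1)}$ bits.

Several of our tools are borrowed. We use the lifting theorem of Huynh and Nordström (2012) in the form due to Göös and Pitassi (2014). Applying it to a flow problem on a butterfly is an idea of Göös and Rubinstein; we use a butterfly of constant depth to avoid logarithmic losses. Our copying gadgets resemble those of Daskalakis, Goldberg and Papadimitriou (2009), and Babichenko (2016) encodes real numbers by crowds of two-action players.

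Our interactive protocols adapt divide-and-conquer search for fixed points (Chen and Deng 2008) and the path-halving protocol of Karchmer and Wigderson (1990). Ganor et al. give a related polylogarithmic protocol for Sperner's lemma in low dimension.

## 3 PRELIMINARIES

In a *graphical game*, the players are the vertices of a graph, and each payoff depends only on the actions of a player and its neighbors. Payoffs lie in $[-1,1]$. A profile of independent mixed strategies is an *$\epsilon$-Nash equilibrium* if no player gains more than $\epsilon$ by deviating.

Fix a tree, the action sets, and a *marked edge* $UV$ whose endpoints have $m$ actions each. These data are public. Alice knows the payoffs on $U$'s side of the edge, and Bob knows those on $V$'s side. In a *protocol*, they exchange bits, and then each outputs mixed strategies for the players on his or her side. They may share random coins. For all payoffs, the combined output must be an $\epsilon$-Nash equilibrium with probability at least $3/4$.

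The cost of a protocol is the worst-case number of bits exchanged. A *two-pass* protocol consists of one message from Alice followed by one from Bob. Any message-passing algorithm in which players initially know only their own payoffs gives a protocol for each edge. For **TreeNash** this is a two-pass protocol, with the root on Bob's side.

We write $d=m-1$ and $[r]=\{1,\dots,r\}$, and $|\cdot|$ denotes the Euclidean norm. Hidden constants may depend on $m$. We use two known lower bounds.

**Indexing** (Kremer, Nisan and Ron 1999). Suppose Alice holds $n$ bits and Bob holds an index. If Bob must find the indexed bit with probability $3/4$ after one message from Alice, that message needs $\Omega(n)$ bits, even with shared coins.

**Lifting** (Göös and Pitassi 2014, Theorem 1). Consider a search problem on $\{0,1\}^n$ in which every input has a solution, and call an input *critical* if it has exactly one. Suppose that for every function $F$ selecting a solution for each input, some critical input has $b$ disjoint blocks of bits such that flipping any one block changes $F$. Then, for a fixed function $g:\Sigma\times\Sigma\to\{0,1\}$ with $|\Sigma|=4$, solving the problem on input $(g(x_i,y_i))_{i\le n}$ takes $\Omega(b)$ bits of randomized communication, where Alice holds $x\in\Sigma^n$ and Bob holds $y\in\Sigma^n$.

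We will also need a pair of players who hold each other near prescribed strategies.

**Lemma 1** *Identify the mixed strategies of two players with points $p,q$ of convex subsets of a Euclidean space. Suppose that, given everyone else's strategies, their payoffs are $\lambda\langle p,q-q^*\rangle$ and $\mu\langle q,p^*-p\rangle$, with $\lambda,\mu\ge\lambda_0>0$. If the two sets contain the balls of radius $\rho$ around $p^*$ and $q^*$ respectively, then in an $\epsilon$-Nash equilibrium*
$$|p-p^*|+|q-q^*|\le 2\epsilon/(\rho\lambda_0).$$

**Proof:** Let each player deviate to the best point of its ball. This gives
$$\langle p^*-p,q-q^*\rangle+\rho|q-q^*|\le\epsilon/\lambda_0,\qquad \langle q^*-q,p^*-p\rangle+\rho|p-p^*|\le\epsilon/\lambda_0.$$
The inner products cancel when we add. $\square$

## 4 ABSTRACT COLLISION PROBLEM

We first prove lower bounds for a combinatorial problem. Section 5 turns it into a game.

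Let $\Gamma$ be a public subgraph of the grid on $\{-N,\dots,N\}^d$, with public roots $o_A$ and $o_B$. A *ring on $e$* is a pair $(e,T)$, where $e$ is a directed edge of $\Gamma$ and $T$ is a subtree of $\Gamma$. The ring *cuts* every edge of $\Gamma$ that touches $T$ but does not belong to $T$. One may picture a sphere around $T$ being carried along $e$.

Alice holds a set of rings, which defines
$$A(u,v)=\mathbf 1[u=o_A]+\#\{(e,T):e\text{ enters }u,\ v\in T\}-\#\{(e,T):e\text{ leaves }u,\ v\in T\}.$$
Bob holds another set, which defines $B$ by the same formula with root $o_B$. A *collision* is either

1. a pair of vertices $(u,v)$ with $A(u,v)\ne0$ and $B(v,u)\ne0$; or
2. a pair of undirected edges $(e,f)$ such that one of Alice's rings on $e$ cuts $f$, and one of Bob's rings on $f$ cuts $e$.

Alice must output the first component of a collision and Bob the second.

**Lemma 2** *For $d\ge1$ and a suitable $\Gamma$, two-pass protocols for finding a collision need $\Omega(N^{2d})$ bits.*

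**Proof:** Let $\Gamma$ be a Hamiltonian path of the grid, with vertices $0,\dots,n$, edges $e_i=(i-1,i)$, and both roots at $0$. Alice has bits $z_{ij}$ for $1\le i\le n$ and $0\le j<\lfloor n/3\rfloor$. She takes all rings $(e_i,[3j,3j+z_{ij}])$. Bob has an index $(i,j)$. He takes $(e_k,[0,n])$ for $k\le3j$, and $(e_k,[i,n])$ for $k=3j+1,3j+2$.

Then $B(v,u)\ne0$ only if $u<i$ and $v=3j$, or $u\ge i$ and $v=3j+2$. Since $A(u,3j)=\mathbf 1[u=n]$ and $A(u,3j+2)=\mathbf 1[u=0]$, no vertices collide.

Bob cuts only $e_i$, using his rings on $e_{3j+1}$ and $e_{3j+2}$. Of these two edges, Alice's rings on $e_i$ cut only $e_{3j+1+z_{ij}}$. So Bob's output reveals $z_{ij}$, and the indexing bound applies. $\square$

For general protocols we need wires that carry a collision from place to place. Take self-avoiding grid paths $u_0u_1\cdots$ and $v_0v_1\cdots$, with edges $e_i=(u_{i-1},u_i)$ and $f_i=(v_{i-1},v_i)$. In the *wire* along these paths, Alice has the rings $(e_i,f_i)$ and Bob has the rings $(f_i,e_{i+1})$. Here each tree is a single edge.

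**Lemma 3** *Away from its ends and from the roots, a wire has no collision. If $u_0=o_A$ and $v_0=o_B$, it has none at its beginning either.*

**Proof:** In the interior, $A(u_i,v)\ne0$ only for $v=v_{i\pm1}$, and $B(v_j,u)\ne0$ only for $u\in\{u_j,u_{j+2}\}$. Similarly, Alice's ring on $e_i$ cuts $f_j$ only if $j=i\pm1$, and Bob's ring on $f_j$ cuts $e_i$ only if $i\in\{j,j+2\}$. A collision of either kind would make $i-j$ both odd and even.

At the beginning, $B(v,u_0)\ne0$ only for $v=v_0$, and $A(u_0,v_0)=1-1=0$. Also $A(u,v_0)\neq0$ only for $u=u_1$, and $B(v_0,u_1)=1-1=0$. $\square$

We now join wires together. A *network* is an oriented simple graph in which each node has (indegree, outdegree) equal to $(0,1)$, $(1,0)$, $(1,1)$, $(2,1)$ or $(1,2)$. One node of type $(0,1)$ is the *start*. A *layout of side $r$* maps the nodes to $[r]^{2d}$, with $O(1)$ nodes per point and adjacent nodes at distance $O(1)$.

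Suppose every node but the start is publicly *owned* by Alice or Bob, and each party privately *marks* some arcs. The start is *quiet* if both parties mark its arc. Any other node is quiet if

- some party marks none of its arcs; or
- the owner marks exactly one entering and one leaving arc, and the other party marks all of its arcs.

**Lemma 4** *Let $d\ge2$. Given a network with a layout of side $r$, the parties can convert their markings into rings on a grid with $N=O(r)$, without communication, so that every collision identifies a node that is not quiet.*

**Proof:** We begin with a straight-line drawing in $\mathbb R^d\times\mathbb R^d$. Use $O(1)$ colors to color the nodes so that any two within a large constant distance differ, and give the start its own color. Shift each node by a vector in $(0,1)^{2d}$ that depends only on its color, and draw the arcs as segments. Since $d\ge2$, generic shifts ensure the following.

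1. Segments meet only at common endpoints.
2. In each of the two projections to $\mathbb R^d$, the segments at a node have nonzero lengths and distinct directions.
3. In each projection, the start lies on no segment but its own.

There are only $O(1)$ local configurations up to integer translation. Hence the distances and angles in these statements are bounded below independently of $r$.

Scale by a large constant $S$ and round each node to a point with even coordinates. Below, "bounded" means bounded independently of $S$ and $r$. Replace the two projections of each arc by self-avoiding grid paths, its *$u$-path* and its *$v$-path*. Arrange that the $u$-paths of the arcs at a node meet only at that node, and likewise the $v$-paths. By property 2, this requires rerouting at most three paths within a bounded distance of the node.

At a node of degree three, call the two arcs that both enter or both leave the *branches*, and call the third the *stem*. If Alice owns the node, slide its $v$-position two steps along the stem, so that the branches share two $v$-edges. If Bob owns it, do this to its $u$-position instead.

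Finally, insert evenly spaced sideways detours of bounded size to give all paths the same even length $\ell=\Theta(S)$. The $i$th vertex of each path is then at bounded distance from the point a fraction $i/\ell$ along its projected segment. Let $\Gamma$ be the full grid, and let $(o_A,o_B)$ be the position of the start.

For each arc that a party marks, that party takes its rings of the wire along the arc. In Bob's last ring $(f_\ell,e_{\ell+1})$, the edge $e_{\ell+1}$ ranges over the first $u$-edges of the arcs leaving the head. If two rings of one party at a node lie on the same directed edge and have overlapping trees, we fuse them into one ring by taking the union of the trees.

Whether a point of $\mathbb R^d\times\mathbb R^d$ is a collision depends only on the root terms and on the rings at bounded distance from it. By property 3, the root terms matter only near the start. For large $S$, a point far from all nodes is near at most one arc, so Lemma 3 excludes a collision there. It remains to examine a bounded neighborhood of a quiet node.

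Lemma 3 covers the start. At another node, there is no collision if one party has no rings there. A node of type $(1,1)$ marked by both parties is part of a wire.

This leaves a node of degree three whose owner, say Alice, marks the stem and one branch. Let $P$ be the $u$-path of these two arcs. The first component of any nearby collision lies on $P$. Because the branches share two $v$-edges, Bob's rings differ from those of the wire along these two arcs in only two ways. One tree has been fused with an edge leading off $P$, and there are additional trees disjoint from $P$. Neither change affects $B(v,u)$ for $u\in P$, or which edges of $P$ are cut. So Lemma 3 applies again. If Bob is the owner, exchange the roles of $u$ and $v$.

Every collision is therefore at bounded distance from a node that is not quiet. For large $S$, this is the node nearest to it. $\square$

Next we need a hard network. In the *flow problem* on a network, some arcs, including the start's arc, have the fixed value 1, and the others carry input bits. The task is to find a node other than the start whose inflow and outflow differ. Such a node always exists, since the start emits one unit.

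**Lemma 5** *Let $k=2d-1$. There is a network with a layout of side $O(r)$ whose flow problem satisfies the hypothesis of the lifting theorem with $b=\Omega(r^k)$.*

**Proof:** Put $n=r^k$ and $L=2k$. The network is built from directed paths called *lines*, each with a stage $t\in\{0,\dots,k\}$ and a word $w\in[r]^k$. Each word has one line at stage $0$, one at stage $k$, and $L$ at each intermediate stage. Add one extra line at stage $0$, with any word. Call the $n+1$ lines at stage $0$ *senders* and the $n$ lines at stage $k$ *receivers*.

Join each line at stage $t-1$ by an arc to each line at stage $t$ whose word differs at most in position $t$. These arcs attach at distinct interior nodes, and on each line all arrivals precede all departures. A path of fixed arcs leads from the end of each receiver to the beginning of the ordinary sender with the same word. One fixed arc leads from the start to the extra sender.

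For the layout, use coordinates $(h,w)\in\mathbb Z\times[r]^k$. A line at stage $t$ with word $w$ stays at $w$ while $h$ runs from $(t-1)r$ to $tr$. If $t<k$, it continues to $h=tr+w_{t+1}$ and then sweeps through all values of coordinate $t+1$ of the word. The sweep meets every line to which it must be joined. The fixed paths run parallel to the $h$-axis. Each point is visited $O(1)$ times.

A *route* is a path of input arcs from the beginning of a sender to the end of a receiver. A *routing* is a set of $n$ routes with no line in common. Routings exist, since each ordinary sender can keep its word at every stage. The indicator vector of a routing is a critical input, whose only solution is at the idle sender.

Fix a routing whose idle sender has word $a$. A route from this sender to the receiver with word $w$ uses, at stage $t$, the word $(w_1,\dots,w_t,a_{t+1},\dots,a_k)$. There are $r^t$ words of this form. They are used only by routes whose senders agree with $a$ in the last $k-t$ positions, and there are at most $r^t$ such routes. So at most a fraction $1/L$ of these words have all $L$ lines occupied. It follows that for at least $n/2$ receivers there is a free line at every intermediate stage.

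Delete the route into one of these receivers, and call the resulting input $Y$. It has two idle senders, and can be completed to a routing from either one. The two completions have different solutions, so any selector $F$ disagrees between $Y$ and at least one of them. Thus $Y$ arises from some routing by a deletion that changes $F$.

Each $Y$ arises from at most $2L^k$ pairs of a routing and a route. If there are $s$ routings, we therefore obtain at least $sn/(4L^k)$ distinct inputs $Y$, and at least that many deletions that change $F$. Some routing has $n/(4L^k)$ such deletions, and its routes are disjoint blocks. $\square$

**Theorem 6** *For $d\ge2$ and a suitable $\Gamma$, every protocol for finding a collision needs $\Omega(N^{2d-1})$ bits.*

**Proof:** Let $G$ be the network of Lemma 5. Give each input arc $c$ the value $g(x_c,y_c)$, where Alice holds $x$ and Bob holds $y$. Fixed arcs get a single dummy label on which $g$ is 1. By the lifting theorem, finding an unbalanced node takes $\Omega(r^{2d-1})$ bits.

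Build a new network as follows. For each node $z$ of $G$ and each labeling $\xi$ of its arcs, create a node $(z,\xi)$. The start of $G$ gives just one node, which is the new start, and Bob owns the others.

For each arc $c=zz'$ and each label $\alpha$, create a *cable* of nodes owned by Alice. The cable takes one arc from every $(z,\xi)$ with $\xi_c=\alpha$ and merges these through a binary tree into one path. It then splits through another binary tree to reach every $(z',\xi')$ with $\xi'_c=\alpha$. Each part of $G$ grows by a constant factor, so the new network has a layout of side $O(r)$.

Bob marks the whole cable $(c,\alpha)$ if $g(\alpha,y_c)=1$, and none of it otherwise. Alice marks one path in each cable $(c,x_c)$, namely the path between the two nodes whose labelings agree with $x$.

The start and all cable nodes are quiet. So is every $(z,\xi)$ for which $\xi$ disagrees with $x$, since Alice marks none of its arcs. At the remaining copy of $z$, Alice marks all arcs and Bob marks those of value 1. This copy is quiet whenever $z$ is balanced.

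By Lemma 4, a collision therefore identifies an unbalanced node of $G$. The parties can exchange its two components using $O(\log N)$ further bits. $\square$

## 5 LOWER BOUNDS FOR TREE GAMES

We turn rings into continuous maps, and then maps into payoffs.

Let $D=\max(d,3)$. Regard $\mathbb R^d$ as a subspace of $\mathbb R^D$, with orthogonal projection $\pi$. Let $Q=[-N-\frac12,N+\frac12]^D$ and $\Omega=[-R,R]^D$, where $R>N+1$ is half an odd integer.

The cube $\Omega$ is tiled by the *cells* $C(v)=v+[-\frac12,\frac12]^D$ around its lattice points. The facet shared by two cells is *dual* to the lattice edge joining their centers. The *zone* of a lattice point $u$ is $u+[-\frac14,\frac14]^D$. The zone of a lattice edge is the box that joins the facing sides of its endpoints' zones.

**Lemma 7** *For any set of rings held by Alice, there is a continuous $\phi:\mathbb R^D\to\Omega$ with the following properties.*

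*(a) Outside the zones of the vertices and edges of $\Gamma$, its values lie in $\partial\Omega$. Outside $2Q$, it is the radial projection onto $\partial\Omega$.*

*(b) On the zone of an edge $e$ of $\Gamma$, it avoids the interiors of all cells. It meets the relative interior of the facet dual to an edge $f$ of $\Gamma$ only if a ring on $e$ cuts $f$.*

*(c) On the zone of a vertex $u$ of $\Gamma$, it meets the interior of $C(v)$ only if $A(u,v)\ne0$.*

**Proof:** Fix a corner $*$ of $\Omega$. Given a ring $(e,T)$, take disjoint copies of the cells $C(v)$ for $v\in T$, and glue them along the facets dual to the edges of $T$. Since $T$ is a tree, the result is a ball. Its boundary sphere maps into the unglued facets, with winding number $\mathbf 1[v\in T]$ around each lattice point $v$.

Tie this sphere to $*$ by a path along one-dimensional faces of cells. As $D\ge3$, the path avoids the relative interior of every facet. We obtain a map from a $(D-1)$-cube to $\Omega$ that sends the boundary to $*$, and we assign it to $e$.

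Choose also a straight lattice path from outside $Q$ to $o_A$. Assign to each of its directed edges the sphere $\partial\Omega$, which winds once around every lattice point of $\Omega$.

On each edge zone within $Q$, let $\phi$ be constant in the direction of the edge. On the cross-section, let it be the concatenation of the assigned spheres, or $*$ if there are none. Orient each sphere as part of the boundary of the zone at the head of its directed edge. Set $\phi=*$ on the part of $Q$ outside all zones. This gives (b).

The map is now defined on the boundary of the zone of each lattice point $u\in Q$, where its winding number around $v$ is $A(u,v)$. If $u\notin\Gamma$, these boundary values lie in $\partial\Omega$ and have degree zero, so we extend within $\partial\Omega$.

If $u\in\Gamma$, remove from $\Omega$ the interiors of the cells $C(v)$ with $A(u,v)=0$. What remains is homotopy equivalent to a wedge of $(D-1)$-spheres, one for each removed cell. Since $D\ge3$, the Hurewicz theorem says that a $(D-1)$-sphere in this space is null-homotopic if its winding numbers around the removed cells vanish. So $\phi$ extends over the zone within this space, giving (c).

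Finally, $\phi$ maps $\partial Q$ to $\partial\Omega$ with degree $\sum_uA(u,v)=1$. It is therefore homotopic to the radial projection. Carry out the homotopy on $2Q\setminus Q$ and use the radial projection beyond. $\square$

Let $\psi$ be the corresponding map for Bob.

**Lemma 8** *Suppose $\pi(x)$ and $\pi(y)$ lie in $\Omega$ at distance at least 1 from its boundary, and*
$$\|\phi(x)-\pi(y)\|_\infty<1/4,\qquad\|\psi(y)-\pi(x)\|_\infty<1/4.$$
*Then $x$ and $y$ lie in zones of $\Gamma$, and any two zones of $\Gamma$ containing them form a collision.*

**Proof:** The first claim follows from (a). The projection $\pi$ maps each zone of $\Gamma$ into itself.

If $y$ is in the zone of a vertex $v$, then $\phi(x)$ is interior to $C(v)$. By (b) and (c), the zone of $x$ belongs to a vertex $u$ with $A(u,v)\ne0$. By symmetry $B(v,u)\ne0$. The same argument applies if $x$ is in a vertex zone.

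Otherwise the zones belong to edges $e$ and $f$. A point at $L_\infty$ distance less than $1/4$ from the zone of $f$ is either interior to a cell or in the relative interior of the facet dual to $f$. By (b), one of Alice's rings on $e$ cuts $f$. By symmetry, one of Bob's rings on $f$ cuts $e$. $\square$

The maps $\phi$ and $\psi$ may be extremely steep, while an $\epsilon$-equilibrium controls probabilities only to within about $\epsilon$. We overcome this with the law of large numbers. A large crowd of leaves will report a point that may be slightly wrong, but is almost deterministic. Evaluating a steep map at that point still gives a value close to its graph.

**The central players.** Let $P\subset\mathbb R^D$ be a simplex of diameter $O(N)$ containing $3Q$. Alice has a player $X$ and Bob a player $Y$, whose actions are the vertices of $P$. We identify their mixed strategies with their means $x,y\in P$.

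If $d\ge3$, the marked edge is $XY$. If $d<3$, we use a path $X,U,V,Y$ with marked edge $UV$. The actions of $U$ and $V$ are then the $m$ vertices of a simplex $P'\subset\mathbb R^d$ of diameter $O(N)$ that contains the $N$-neighborhood of $\pi(P)$.

Choose $R=\Theta(N)$ so that all these actions have norm at most $R/8$. Let $\Lambda=\Theta(N^2)$ be large enough to keep the payoffs below in $[-1,1]$. Put $\eta=1/100$, and assume that $N$ is large and $\epsilon\le c/N$ for a small constant $c$.

When $d<3$, let $p$ and $q$ be the means of $U$ and $V$, and give them the payoffs $\langle p,q-\pi(x)\rangle/\Lambda$ and $\langle q,\pi(y)-p\rangle/\Lambda$. By Lemma 1, $|p-\pi(y)|+|q-\pi(x)|=O(\epsilon N)\le\eta$. So for every $d$, the player $X$ has a neighbor whose mean $\hat y$ satisfies $|\hat y-\pi(y)|\le\eta$ in any $\epsilon$-equilibrium. The same holds for $Y$. We describe the rest of Alice's side; Bob's is symmetric.

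**The leaves.** For each coordinate $j$ and each threshold $\theta\in\{-R+\eta,-R+2\eta,\dots,R\}$, attach to $X$ a group of $M$ two-action leaves. Each earns $0$ from action 0 and expected payoff $(x_j-\theta)/(2R)$ from action 1. Let $s_{j\theta}$ be the fraction of the group that plays 1, and define
$$\operatorname{dec}(s)_j=-R+\eta\sum_\theta\min\bigl(1,\max(0,3s_{j\theta}-1)\bigr).$$
Let $x'=\operatorname{dec}(\mathbf E s)$, and define $y'$ likewise on Bob's side.

If $|x_j-\theta|\ge\eta$, each leaf of the group plays its worse action with probability at most $2R\epsilon/\eta\le1/3$. The group's term in $x'_j$ is then exactly $\mathbf 1[\theta<x_j]$. Hence $\|x'-x\|_\infty\le2\eta$.

The leaves randomize independently, so each $s_{j\theta}$ has variance at most $1/(4M)$. The function $\phi\circ\operatorname{dec}$ is uniformly continuous. So for large enough $M$, the vector $\Phi=\mathbf E\,\phi(\operatorname{dec}(s))$ satisfies $|\Phi-\phi(x')|\le\eta$ for all strategies of the leaves. There are finitely many sets of rings, so one public value of $M$ serves for all of them.

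**The payoff of $X$.** If $X$ plays the vertex $a$ and its non-leaf neighbor plays $b$, then $X$ earns $\langle a,b-\phi(\operatorname{dec}(s))\rangle/\Lambda$. Its expected payoff is $\langle x,\hat y-\Phi\rangle/\Lambda$.

Suppose $x'\notin2Q$. Then $\phi(x')$ is a positive multiple of $x'$ with norm at least $R$. Also $|x|\ge N$ and $\langle x,\phi(x')\rangle\ge|x|R/2$. By moving its mean to the origin, $X$ would gain at least $|x|(R/2-R/8-\eta)/\Lambda=\Omega(1)$, which exceeds $\epsilon$.

Therefore $x'\in2Q$, and $P$ contains the ball of radius $N/2$ around $x$. Deviations within this ball show that $|\hat y-\Phi|\le2\epsilon\Lambda/N\le\eta$. Adding the four errors, and arguing symmetrically for Bob, gives
$$\|\phi(x')-\pi(y')\|_\infty\le5\eta,\qquad\|\psi(y')-\pi(x')\|_\infty\le5\eta.$$

Alice can compute $x'$ from her output, and Bob can compute $y'$ from his. By Lemma 8, they obtain a collision with no further communication. Taking $N=\Theta(1/\epsilon)$ in Lemma 2 and Theorem 6 gives our main lower bounds.

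**Theorem 9** *Fix $m\ge2$. For all sufficiently small $\epsilon$, there is a tree whose marked edge joins two $m$-action players and on which two-pass protocols need $\Omega(\epsilon^{-(2m-2)})$ bits. If $m\ge3$, there is such a tree on which all protocols need $\Omega(\epsilon^{-(2m-3)})$ bits. The degrees of these trees grow with $1/\epsilon$. All players off the marked edge are two-action leaves, except for two four-action players when $m\le3$.*

## 6 MATCHING PROTOCOLS

Let $\Delta$ be the simplex of mixed strategies over $m$ actions. Alice's *exact table* $\mathcal T_A\subseteq\Delta^2$ contains $(u,v)$ if her players have a profile in which $U$ plays $u$ and all of them best respond when $V$ plays $v$. Such a profile is a *witness*. Bob's table $\mathcal T_B$ is defined symmetrically, with the coordinates in the same order.

Suppose $(u,v)\in\mathcal T_A$ and $(u',v')\in\mathcal T_B$, where $\|u-u'\|_1$ and $\|v-v'\|_1$ are at most $\epsilon/2$. If both parties output their witnesses, only $U$ and $V$ face changed incentives, and the payoff of each of their actions moves by at most $\epsilon/2$. The result is an $\epsilon$-Nash equilibrium. So it suffices to agree on a point close to both tables.

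For two passes, divide $\Delta^2$ into $O(\epsilon^{-2d})$ pieces of $L_1$ diameter at most $\epsilon/2$. Alice reports which pieces meet $\mathcal T_A$. By Nash's theorem, one of them also meets $\mathcal T_B$, and Bob names it. This is essentially the message of **TreeNash**.

To save a factor of $1/\epsilon$, we replace the tables by cycles. Place $\Delta\subseteq[0,1]^d$ in the torus $\mathbb T=(\mathbb R/3\mathbb Z)^d$, and fix a Lipschitz retraction $\sigma:\mathbb T\to\Delta$. Extend the tables to $\mathbb T^2$ by taking preimages under $\sigma\times\sigma$. Divide $\mathbb T^2$ into cubes of side $1/N$, where the integer $N$ is a large constant times $1/\epsilon$. All homology below is mod 2.

**Lemma 10** *There is a cycle $\alpha$ of $d$-dimensional faces of the grid that is homologous to $\{0\}\times\mathbb T$ and lies within distance $O(1/N)$ of Alice's extended table.*

**Proof:** Let $K\subset\mathbb R^h$ be the product of the strategy simplices of Alice's players. Nash's (1951) construction gives a continuous $F:K\times\Delta\to K$ such that the fixed points of $F(\cdot,v)$ are exactly the witnesses for $v$. Extend $F$ to $\mathbb R^h\times\mathbb T$ using nearest-point projection and $\sigma$.

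By smoothing and Sard's theorem, there is a smooth $F'$, uniformly as close to $F$ as we wish, for which $0$ is a regular value of $(p,v)\mapsto p-F'(p,v)$. The zero set is a closed $d$-manifold $Z$. By compactness, we can make $Z$ lie within $1/N$ of the fixed points of $F$.

Because $F'$ is bounded, $F'(\cdot,v)$ has an odd number of fixed points for generic $v$. Thus the projection $Z\to\mathbb T$ has odd degree. The map $(p,v)\mapsto(p_U,v)$ from $Z$ to $\mathbb T^2$ is homotopic to $(p,v)\mapsto(0,v)$, so it represents the class of $\{0\}\times\mathbb T$. The closed grid cubes meeting its image form a subcomplex, and the class is represented by a cellular cycle of that subcomplex. $\square$

Bob similarly chooses a cycle $\beta$ homologous to $\mathbb T\times\{0\}$, in the dual grid, which is shifted by half a step in every coordinate. Call a point a *crossing* if it is the center of both a face of $\alpha$ and a face of $\beta$. The two homology classes have intersection number 1, so the number of crossings is odd. Every crossing is close to both extended tables, and so yields an $\epsilon$-equilibrium.

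Consider a box of side $s$ grid steps, spanning at most half of the torus in each direction. The parties can find the parity of the number of crossings in it with $O(s^{2d-1})$ bits. Alice reports $\alpha$ on the faces whose centers lie in the box within two steps of its boundary. Bob picks *any* cycle $\tilde\alpha$ that agrees with this report, and announces the parity of its crossings with $\beta$ in the box.

To see that this is correct, note that the cycle $\alpha+\tilde\alpha$ vanishes on the reported faces. Two $d$-faces with a common $(d-1)$-face have centers at most one step apart. So the part of $\alpha+\tilde\alpha$ inside the box is itself a cycle. Since the box is contractible, that cycle crosses $\beta$ an even number of times.

The parties split the torus into $2^{2d}$ boxes, keep one with odd parity, and repeat. When the box has constant size, Alice reports all of it. The costs decrease geometrically, for a total of $O(N^{2d-1})$.

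When $m=2$ we can do much better. The tables now lie in the unit square. Browder's (1960) theorem states that, for a continuous family of self-maps of a compact convex subset of Euclidean space indexed by $[0,1]$, the fixed points contain a connected set that covers every index. So $\mathcal T_A$ contains a connected set joining $v=0$ to $v=1$, and $\mathcal T_B$ contains one joining $u=0$ to $u=1$.

Divide the square into $N^2$ closed squares, calling two adjacent if they touch. Bob picks a chain of at most $N^2$ squares from $u=0$ to $u=1$, each meeting $\mathcal T_B$. Alice calls a square *reachable* if it ends a chain that starts at $u=0$ and avoids $\mathcal T_A$. Bob's last square is not reachable, because Alice's connected set is in the way.

If his first square is not reachable, it meets $\mathcal T_A$. Otherwise, binary search along his chain finds a reachable square followed by an unreachable one, and the latter meets $\mathcal T_A$. The search takes $O(\log N)$ questions of $O(\log N)$ bits each. We have shown:

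**Theorem 11** *Fix $m\ge2$. For every tree whose marked edge joins two $m$-action players, there is a deterministic two-pass protocol of cost $O(\epsilon^{-(2m-2)})$ and a deterministic protocol of cost $O(\epsilon^{-(2m-3)})$. For $m=2$, there is a deterministic protocol of cost $O(\log^2(1/\epsilon))$. These bounds do not depend on the rest of the tree.*

## 7 TWO ACTIONS AND BOUNDED DEGREE

We now show that the two-pass bound for $m=2$ survives, up to logarithms, without large degrees or four-action players. The idea is to fold Alice's table into $2^K$ nearly horizontal rows, each storing $2^K$ bits. Bob will force the equilibrium into a row and column of his choice.

In this section, a lowercase letter denotes a player's probability of action 1. A player's *incentive* is its payoff for action 1, and action 0 always pays zero. Any multilinear function of the neighbors' probabilities with values in $[-1,1]$ can serve as an incentive. In an $\epsilon$-equilibrium, an incentive of magnitude at least $\gamma$ leaves probability at most $\epsilon/\gamma$ on the worse action.

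Let $K$ be the largest integer with $K^32^K\epsilon\le c$, for a small constant $c$. Put $\rho=1/(100K)$ and $\xi=2\epsilon/\rho^2$. Alice holds bits $z_{ij}$ for $0\le i,j<2^K$.

**Units.** A *unit* consists of adjacent players $W$ and $X$, with *output* $w$. Its *input* $t$ is supplied by the other neighbor of $W$. The incentive of $W$ is $x-t$. The incentive of $X$ has the form $\lambda(\tau-w)$, where $\lambda\ge\rho$ and the *target* $\tau\in[\rho,1-\rho]$ depend on the other neighbors of $X$. If $t\in[\rho,1-\rho]$, Lemma 1 gives $|x-t|+|w-\tau|\le\xi$. A *subunit* is a unit attached to $X$ with input $x$.

Alice's side is a tree of units of depth $2K+1$. The output player of the top unit is $U$, and its input is $t_0=1/4+v/2$. By induction on depth, every $x$ is within $(2K+1)\xi\le\min(\rho/2,\,2^{-K}/100)$ of $t_0$.

**Rows.** Define the columns $c_i=0.4+0.2\,i/2^K$. For each $j$, build a binary search tree of units over the columns, of depth $K$. Each has $\lambda=1$ and target
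$$\rho+(1-2\rho)\bigl((1-s)w_0+sw_1\bigr).$$
Here $w_0,w_1$ are the outputs of its subunits. The value $s$ belongs to a leaf with incentive $x-\theta$, where $\theta$ lies midway between the two groups of columns. At the bottom, the outputs are replaced by leaves with constant incentives $2z_{ij}-1$.

Above this search tree, whose output we call $w'$, place one more unit with $\lambda=1$ and target $b_j=1/4+w'/2$. Always $b_j\in[1/4,3/4]$. If $|t_0-c_i|\le2^{-K}/20$, each comparison errs with probability at most $25\epsilon2^K$. Each level then adds error at most $\rho+\xi+25\epsilon2^K$, so
$$|b_j-(1/4+z_{ij}/2)|\le0.05.\tag{1}$$

**Folds.** Combine the $2^K$ rows by a complete binary tree of units, with levels $k=1,\dots,K$ counted from the bottom. A unit at level $k$ has subunit outputs $w_0,w_1$ and a *selector* $S$ adjacent to $X$. The selector has its own leaf $S'$. With $h_k=0.15+4k\rho$, the incentive of $S$ is $x-\frac12+h_k(2s'-1)$, and that of $S'$ is $s-\frac12$.

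Put $\beta=\frac12-2\rho$, $a_0=\rho+\beta w_0$ and $a_1=\frac12+\rho+\beta w_1$. The incentive of $X$ is the multilinear function
$$(1-s)(a_1-\tfrac12)(a_0-w)+s(\tfrac12-a_0)(a_1-w).$$
This has the required form, with $\tau$ a weighted average of $a_0$ and $a_1$. The target increases with $s$, has slope at most $1/(2\rho)$, and equals $a_0,\frac12,a_1$ at $s=0,\frac12,1$.

Let $\zeta=\epsilon/\rho$. The selector obeys two rules, together with their mirror images under $(t_0,s)\mapsto(1-t_0,1-s)$.

- If $t_0\ge\frac12+h_k+2\rho$, then $s\ge1-\zeta$, because the incentive of $S$ is at least $\rho$.
- If $\zeta<s<\frac12-\zeta$, then $t_0>\frac12+h_k-2\rho$. Indeed $s'\le\rho$, so the incentive of $S$ is at most $t_0-\frac12-h_k+\rho$, and it must exceed $-\rho$.

Since $h_k-2\rho=h_{k-1}+2\rho$, the second situation forces every selector at a lower level to be at least $1-\zeta$.

Composing the maps $w_0\mapsto a_0$ and $w_1\mapsto a_1$ from row $j$ up to the top sends $[0,1]$ to an interval $I_j$ of length $\delta=\beta^K\ge2^{-K-1}$. It sends $b_j$ to a point $y_j$ in the middle half of $I_j$. Call the images of the value $\frac12$ at the fold units *separators*. One separator lies between each two consecutive intervals, at distance at least $2\rho\delta$ from both.

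Now descend from the top, following each selector that is within $\zeta$ of 0 or 1, and stop at the first that is not. Each level contributes error at most $2\xi$, and errors shrink by the factor $\beta$ on the way up. By the two rules, $u$ is within $O(\xi)$ of a point $u^*$ of one of four kinds:

1. $u^*$ is some $y_j$;
2. $u^*$ is a separator;
3. $t_0>0.65$, and $u^*$ lies between some $y_j$ and the next separator above it;
4. $t_0<0.35$, and $u^*$ lies between some $y_j$ and the next separator below it.

Moreover, $u^*$ is the highest $y_j$ if $t_0\ge0.7$, and the lowest if $t_0\le0.3$. Put $\mu=\rho\delta$. For small $c$ we have $|u-u^*|\le\mu/2$ and $\epsilon\le\mu/100$.

**Bob's side.** Given $(i,j)$, write $I_j=[l,r]$ and $v_i=2c_i-\frac12\in[0.3,0.7]$. Bob has the player $V$ and one leaf, whose probability we call $q$. The leaf has incentive $v-v_i$, and $V$ has incentive $(1-q)r+ql-u$.

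If $u<l-\mu$, then $v\ge0.9$, so $t_0\ge0.7$ and $u^*\ge y_j\ge l+\delta/4$, a contradiction. By symmetry, $u\in[l-\mu,r+\mu]$. This excludes kind 2, and kind 1 for every row but $j$.

In kind 3 we have $v>0.8$. Then $q\ge1-10\epsilon$, and the incentive of $V$ is at least $-2\epsilon$. So $u\le l+12\epsilon$, and $|u^*-l|\le3\mu/2$. But every point of kind 3 is at most $l-2\mu$ or at least $l+\delta/4$. Kind 4 is excluded symmetrically. Hence $u^*=y_j$.

If $v>v_i+10\epsilon$, then $q\ge0.9$ and the incentive of $V$ is at most $-\delta/10$. This forces $v<0.3$, a contradiction. By symmetry $|v-v_i|\le10\epsilon$, so (1) applies. The incentive of $V$ then has magnitude at most $4\epsilon$, so $1-q$ is within $(4\epsilon+\mu/2)/\delta\le0.05$ of $b_j$. Therefore $z_{ij}=1$ exactly when $q<\frac12$.

Bob's output thus solves indexing on $4^K$ bits, which gives:

**Theorem 12** *For all sufficiently small $\epsilon$, there is a tree of maximum degree four, with $O(\epsilon^{-2})$ players of two actions each, on whose marked edge two-pass protocols need $\Omega(\epsilon^{-2}/\log^6(1/\epsilon))$ bits.*

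## 8 EXTENSIONS

We close with two direct consequences of the proofs and the questions they leave open.

**Choice of Root.** Our two-pass bounds place the root on Bob's side, but no choice of root avoids them. Take two copies of a hard tree, and join the two players $V$ by an edge that affects no payoff. Wherever the root is placed, it lies on Bob's side of at least one of the two marked edges.

**Bridges in General Graphs.** Section 6 never uses the fact that the two sides are trees. Theorem 11 therefore holds for any edge between two $m$-action players whose removal disconnects a graphical game. Allowing arbitrary graphs on the two sides does not increase the order of the tight bounds.

**Open Cases.** We do not know whether the $\Omega(\epsilon^{-3})$ bound for $m=3$ holds when every player has at most three actions, or whether the interactive bounds of Theorem 9 hold at bounded degree with the same numbers of actions. For $m=2$, we have no lower bound matching $O(\log^2(1/\epsilon))$. Finally, our interactive protocols treat one edge at a time, and it remains open whether a single distributed algorithm can attain their cost on every edge at once.
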